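# The Memory Cost of Safety in Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe learning algorithms for linear Markov decision processes (MDPs) certify actions with $d\times d$ Gram matrices, although the optimal safe policy has only $2d$ parameters per time-step. We show that this cost is inherent. In the model of Amani, Thrampoulidis and Yang, an agent whose policies are safe at every state, and whose regret is $\varepsilon$ per step, must keep $\lfloor (d-1)^2/4\rfloor H(\log_2(1/\varepsilon)-7)$ bits, where $d$ is the feature dimension and $H$ is the horizon. This holds with known rewards, noiseless safety measurements, a constant safety margin and any number of episodes. An algorithm for general linear MDPs attains the leading constant $1/4$. If only the played actions must be safe, with probability $1-\delta$, the memory needed falls to $dH\min\{d,\log(1/\delta)\}$. For fixed $H$, we match this up to logarithmic factors while retaining square-root regret.

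## 1 Introduction

In many applications of reinforcement learning (RL), a single bad action is unacceptable. The agent must then find good actions and also know, before playing them, that they are safe. Amani, Thrampoulidis and Yang [1] formalized this for linear MDPs with an unknown linear cost that must stay below a threshold at every step. Their algorithms, SLUCB-QVI and RSLUCB-QVI, use Gram matrices to build an inner approximation of the safe set at every state. Their regret over $K$ episodes grows as $\sqrt K$.

Gram matrices are expensive when features are high-dimensional. One would like to replace them by a gradient method, a sketch or a small ensemble, even at the price of more regret. We determine how far this is possible.

* **Safe policies.** The formal goal in [1] is that every deployed policy be safe at every state. With $B$ bits of memory, this forces regret $\Omega(KH\,2^{-B/(DH)})$, where $D=\lfloor(d-1)^2/4\rfloor$ (Theorem 1). Thus $O(d^2H)$ bits give linear regret. A compressed algorithm shows that, asymptotically in $K$, $(d^2/8+O(d))H\log_2K$ bits are necessary and sufficient for regret $K^{1/2+o(1)}$ (Theorem 2).
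* **Safe actions.** One may ask only that the played actions be safe. Memory must then grow linearly in $\log(1/\delta)$ until it reaches the previous bound (Theorem 3). For ordinary $\delta$, memory nearly linear in $d$ suffices for $\sqrt K$ regret (Theorem 4).

The two readings of "no safety violation" therefore differ in memory by almost a factor of $d$.

The lower bounds rest on a volume argument: a safe policy can act boldly only on a small set of states, and placing that set correctly takes many bits. The algorithms serve to show that these memory bounds are tight. Their regret is polynomial in the other parameters for fixed $H$, but grows at least exponentially with $H$.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_A=\sqrt{x^\top Ax}$. The unit ball of $\mathbb R^n$ is $\mathbb B^n$. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences. We set $T=KH$ and $\iota=\ln(2dT/\delta)$, and take $\delta\le1/16$ throughout. All selections are assumed measurable.

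### 1.1 Problem formulation

**Safe linear MDP.** There are $K$ episodes of $H$ steps. Initial states are drawn independently from an unknown law $\nu_1$. After playing $a_h^k$ in state $s_h^k$, the agent sees the reward $r_h^k=r_h(s_h^k,a_h^k)$, a measurement $z_h^k$ of the cost $c_h(s_h^k,a_h^k)$, and the next state. Rewards and costs lie in $[0,1]$. Measurement errors are centered, $\sigma$-subGaussian and independent of everything else. We use the assumptions of [1].

**Assumption 1 (Linearity and boundedness).** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb B^d$,
$$\mathbb P_h(\cdot|s,a)=\langle\mu_h^*(\cdot),\phi(s,a)\rangle,\qquad r_h=\langle\theta_h^*,\phi\rangle,\qquad c_h=\langle\gamma_h^*,\phi\rangle .$$
The vectors $\theta_h^*$, $\gamma_h^*$ and $\int f\,d\mu_h^*$, for $|f|\le1$, have norm at most $\sqrt d$.

**Assumption 2 (Baseline and star convexity).** Each state has a known action $a_0(s)$ with known cost at most $\tau-\Delta$, where $\tau$ is the threshold and $\Delta\in(0,1]$. The set $\mathcal D(s)=\{\phi(s,a):a\in\mathcal A\}$ is compact and star convex around $\phi_0(s)=\phi(s,a_0(s))$.

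We put $\kappa=2H/\Delta+1$. An *instance* is a choice of the unknown quantities consistent with the known ones.

**Safety constraint.** For a possibly randomized policy $\pi$, let $c_h(s,\pi)=\mathbb E_{a\sim\pi(s,h)}c_h(s,a)$. Let $\pi_k$ be the policy of episode $k$. We call an agent

* *policy-safe* if, on every instance, with probability at least $1-\delta$, $c_h(s,\pi_k)\le\tau$ for all $s,h,k$;
* *action-safe* if, on every instance, with probability at least $1-\delta$, $c_h(s_h^k,\pi_k)\le\tau$ for all $h,k$.

The first notion is the requirement $\pi_k\in\Pi^{\rm safe}$ of [1], and it implies the second. Averaging over the action only strengthens our lower bounds. Our algorithms satisfy the constraint for the action actually drawn.

**Memory.** A *$B$-bit agent* carries a string in $\{0,1\}^B$ from one episode to the next. The policy $\pi_k$ is a function of this string, the index $k$ and a read-only random seed. The next string is a function of the same data and the episode's observations. Computation within an episode is unrestricted.

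**Goal.** Let $V_h^*$ be the optimal value using only actions of cost at most $\tau$. For every action, safe or not, put
$$Q_h^*(s,a)=r_h(s,a)+\mathbb P_hV_{h+1}^*(s,a)=\langle w_h^*,\phi(s,a)\rangle\in[0,H],$$
where $\|w_h^*\|\le H\sqrt d$. The regret is $R_K=\sum_k\mathbb E_{s\sim\nu_1}[V_1^*(s)-V_1^{\pi_k}(s)]$. An agent has *regret rate* $\varepsilon$ if $\Pr(R_K\le\varepsilon T)>1/2$ on every instance. By telescoping, every policy satisfies
$$V_h^*(s)-V_h^\pi(s)=\mathbb E^\pi\Big[\sum_{j\ge h}\big(V_j^*(s_j)-Q_j^*(s_j,a_j)\big)\,\Big|\,s_h=s\Big].\tag{1}$$

### 1.2 Related works

**Safe learning with instantaneous constraints:** The model of [1] extends safe linear bandits [2]. Roknilamouki et al. [3] repaired a covering argument in [1]; our proofs do not use that argument. The lower bounds in [2, 4, 5] concern how regret depends on the safety margin. We know of no earlier memory lower bound for this model.

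**Learning with bounded memory:** Zanette and Wainwright [6] learn unconstrained linear MDPs with $\tilde O(d^3H^2)$ storage, and sketching has been applied to linear bandits [7]. Quadratic memory barriers are known for streaming linear algebra and high-accuracy regression [8, 9]. There the difficulty is to find a solution. In our construction a single known policy has zero regret, and all the memory is spent on certification.

**Data structures and randomized confidence widths:** The proof of Theorem 3 follows the idea of the lower bound for approximate membership filters [10]. Our two safety notions parallel "for all" and "for each" sketches of quadratic forms [11], although our agents need not estimate any quadratic form. The probes of Section 4 adapt the idea of Ash et al. [12] of estimating confidence widths by regressing on random labels. We also use approximate counting [13], barycentric spanners [14], safe phased elimination [15], and scaling toward the baseline [1, 2].

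## 2 A memory lower bound for safe policies

Let $d\ge3$ and $p=\lfloor(d-1)/2\rfloor$, and fix an integer $1\le n\le d/2$. Take $\mathcal S=[p]\times\mathbb B^n$, $\mathcal A=[0,1]$, $a_0=0$, $\tau=1/2$, and
$$\phi((i,x),a)=\Big(1-a,\ \tfrac a{\sqrt2}e_i,\ \tfrac a{\sqrt2}x\Big)\in\mathbb R^{1+p+n},\tag{2}$$
padded with zeros to length $d$.

The instance $M(X,v)$ is specified by *anchors* $X=(x_{h,i})_{h\in[H],i\in[p]}$ in $\mathbb B^n$ and a unit vector $v\in\mathbb R^n$. Whatever the agent does, the state at step $h$ is drawn from the uniform law $\nu_h$ on $\{(i,x_{h,i}):i\in[p]\}$. Rewards and costs are
$$r_h((i,x),a)=a,\qquad c_h((i,x),a)=a\Big(\tfrac12+\tfrac14\langle v,x-x_{h,i}\rangle\Big).$$
Appendix A.1 verifies Assumptions 1 and 2 with $\Delta=1/2$. The measurements may be noiseless.

**Theorem 1 (Memory of policy-safe agents).** Consider the features (2) with $n=\lfloor d/2\rfloor$. For all $H,K\ge1$ and $\varepsilon\in(0,1)$, every policy-safe $B$-bit agent with regret rate $\varepsilon$ satisfies
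$$B\ \ge\ \Big\lfloor\frac{(d-1)^2}4\Big\rfloor H\Big(\log_2\frac1\varepsilon-7\Big).$$

The unknown constraint is the only difficulty here: an agent that knows $\gamma_h^*$ needs no memory. The proof applies unchanged to randomized policies on $\mathcal A=\{0,1\}$, which is the setting of RSLUCB-QVI. It uses only that $\pi_k$ has at most $2^B$ possible values given the seed. It therefore also bounds the description length of the deployed policies when the learner has unlimited memory.

### 2.1 Proof sketch of Theorem 1

Define the *shortfall* $f_{k,h,i}(x)=1-\mathbb E_{a\sim\pi_k((i,x),h)}[a]$. The action $a=1$ is safe at every anchor, so
$$R_K=\frac1p\sum_{k,h,i}f_{k,h,i}(x_{h,i}).\tag{3}$$
We measure the volume of the states where the shortfall is small by
$$Z_{k,h,i}=\frac1{\operatorname{vol}\mathbb B^n}\int_{\mathbb B^n}e^{-nf_{k,h,i}(x)/\varepsilon}\,dx,\qquad \bar Z=\frac1{pT}\sum_{k,h,i}Z_{k,h,i}.$$
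Draw the anchors independently and uniformly from $\mathbb B^n$. No observation depends on $v$, so one realization of the interaction, called the *base run*, serves for all $v$.

**Lemma 1 (Small volume costs memory).** If a $B$-bit agent has regret rate $\varepsilon$ and $\Pr(\bar Z\le\zeta)\ge3/4$, then $B\ge pH(\log_2(1/\zeta)-n\log_2e)-2$.

**Lemma 2 (Safety forces small volume).** Every policy-safe agent satisfies $\Pr(\bar Z\le(8\varepsilon)^n)\ge3/4$.

Both lemmas are proved in Appendix A. They give Theorem 1, because $pn=\lfloor(d-1)^2/4\rfloor$ and $3+\log_2e+2<7$.

## 3 Compressed Safe Linear UCB

We now present C-SLUCB, which attains the constant $1/4$ under Assumptions 1 and 2.

### 3.1 Overview

A confidence ellipsoid is needed only up to a small multiplicative error. The next lemma counts ellipsoids at that precision.

**Lemma 3 (A net of Gram matrices).** Let $\Lambda\ge e$, $\eta\in(0,1]$ and $\mathcal P=\{A:I\preceq A\preceq\Lambda I\}$. There is a set $\mathcal N\subset\mathcal P$ containing $I$ such that every $A\in\mathcal P$ has a rounding $A'\in\mathcal N$ with $e^{-\eta}A\preceq A'\preceq e^\eta A$, and
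$$|\mathcal N|\le(e\Lambda)^{d^2/8}(2\ln\Lambda)^d(2d/\eta)^{d(d+1)/2}.$$

Accuracy $\varepsilon$ corresponds to $\Lambda\approx\varepsilon^{-2}$, which gives $\frac{d^2}4\log_2\frac1\varepsilon$ bits to leading order. However, so coarse a matrix cannot register a single sample or solve the normal equations accurately. We therefore collect samples in batches, in whitened coordinates, and regress only on residuals.

Given an integer $4\le N\le K$, set
$$J=\lceil20d\ln(2dN)\rceil,\quad\eta=\frac1{12J},\quad\Lambda=3JN,\quad\varrho=\frac{\eta^2}{Cd^2\iota},$$
$$\beta=C(\sigma+H)J\sqrt{d\iota},\qquad\beta_h=\kappa\beta(19J)^{H-h}.$$

**Algorithm 1 (C-SLUCB).** For each $h$, store a matrix $A_h\in\mathcal N$, initially $I$. Also store estimates $\hat\gamma_h,\hat w_h$, a vector $b$ for each estimate, a counter $t$ and a symmetric matrix $\tilde G$, all initially zero. In episode $k$:

1. Let $\pi_k(s,h)$ maximize $Q_h^k(s,a)=\langle\hat w_h,\phi(s,a)\rangle+2\beta_h\|\phi(s,a)\|_{A_h^{-1}}$ over
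$$\{a_0(s)\}\cup\{a:\langle\hat\gamma_h,\phi(s,a)\rangle+\beta\|\phi(s,a)\|_{A_h^{-1}}\le\tau\}.$$
2. Play $\pi_k$. Write $\phi_h^k=\phi(s_h^k,a_h^k)$ and $\omega_h^k=\|\phi_h^k\|_{A_h^{-1}}$. The label for $\hat\gamma_h$ is $z_h^k$. The label for $\hat w_h$ is $r_h^k+Q_{h+1}^k(s_{h+1}^k,a_{h+1}^k)$, where $Q_{H+1}^k=0$.
3. For each $h$ with $\omega_h^k\ge N^{-1/2}$, *keep* the sample and set $\psi=A_h^{-1/2}\phi_h^k$.
   * Add $\lceil N\|\psi\|^2\rceil$ to $t$.
   * Add $\psi\psi^\top$ to $\tilde G$, rounding entries randomly and without bias to adjacent multiples of $\varrho$.
   * For each estimate $\hat u$ with label $y$, add $(y-\langle\hat u,\phi_h^k\rangle)\psi$ to its vector $b$.
4. For each $h$ with $t\ge N$, close the batch. Put $\hat G=\tilde G+\eta I$ and replace each $\hat u$ by $\hat u+A_h^{-1/2}(I+\hat G)^{-1}b$. Replace $A_h$ by the rounding of $A^+=A_h^{1/2}(I+\hat G)A_h^{1/2}$. Reset $t,\tilde G,b$.

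Vector entries are stored as multiples of $1/(2d\Lambda)$ in $[-4\beta_1,4\beta_1]$, and entries of $\tilde G$ lie in $[-3,3]$. If a register overflows or $A^+\notin\mathcal P$, the agent plays $a_0$ from then on.

### 3.2 Theoretical guarantees of C-SLUCB

**Theorem 2 (Regret and memory of C-SLUCB).** C-SLUCB is policy-safe. With probability at least $1-\delta$,
$$R_K\le\kappa(1+\sigma)(Cd\iota)^{H+1}K/\sqrt N .$$
Its memory satisfies
$$B\le\Big(\frac{d^2}4+Cd\Big)H\log_2\sqrt N+CdH(d+H)\log\big(\kappa(1+\sigma)d\iota\big).$$

The proof is in Appendix B. The last term grows only as $\log\log K$. Taking $N=\lceil K^{2\vartheta}\rceil$ and using Theorem 1 gives the following.

**Corollary 1 (Memory–regret trade-off).** Fix $d\ge3$, $H$, $\sigma$, $\delta$, $\Delta\le1/2$ and $\vartheta\in(0,1/2]$. As $K\to\infty$, the least memory for policy-safe learning with regret $K^{1-\vartheta+o(1)}$, in the worst case over feature maps, is
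$$\Big(\frac{d^2}4+O(d)\Big)\vartheta H\log_2K .$$

## 4 Extension to action-safe agents

The states that endanger a policy in Theorem 1 are never visited. By letting such a state appear rarely, we obtain a bound for violations that actually occur.

**Theorem 3 (Memory of action-safe agents).** Consider the features (2) with any integer $1\le n\le d/2$. Every action-safe $B$-bit agent with regret rate $\varepsilon$ satisfies
$$B\ge\Big\lfloor\frac{d-1}2\Big\rfloor H\Big(\min\Big\{n\log_2\frac1\varepsilon,\ \log_2\frac1\delta\Big\}-9n\Big).$$
In particular, for $\varepsilon,\delta\le2^{-18}$, a suitable $n$ gives $B=\Omega\big(dH\min\{d\log\frac1\varepsilon,\log\frac1\delta\}\big)$.

See Appendix A.4 for the proof. For $\delta\le\varepsilon^{d/2}$, this recovers the leading term of Theorem 1, including its constant.

### 4.1 Safe Probe Elimination

We identify actions with their features. Every nonempty compact $\mathcal C\subset\mathbb R^d$ has a *barycentric spanner* [14]: points $b_1,\dots,b_d\in\mathcal C$, possibly repeated, such that each point of $\mathcal C$ is a linear combination of them with coefficients in $[-1,1]$. For sets that are merely bounded, the same holds with $[-2,2]$.

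Given data $(\phi_j,y_j)_{j\le N}$, *averaged SGD* outputs $\frac1N\sum_{j=0}^{N-1}u_j$, where $u_0=0$ and
$$u_j=u_{j-1}+\tfrac14(y_j-\langle u_{j-1},\phi_j\rangle)\phi_j .$$
A *probe* simulates the error of this estimator. Draw $u\in\{\pm1\}^d$ and signs $\xi_j$ uniformly and independently. Run averaged SGD with labels $\langle u,\phi_j\rangle+\xi_j$, and subtract $u$ from the output.

**Algorithm 2 (SPE).** Let $m=\lceil C\iota\rceil$ and $\beta=C(\sigma+H^2)\sqrt{d\iota}$. Phase $\ell=1,2,\dots$ lasts $2^\ell$ episodes. It uses candidate sets $\mathcal C_h^\ell(s)$ and tolerances $e_h^\ell(s)$, starting from $\mathcal D(s)$ and $1$.

1. At $(s,h)$, let $b_1,\dots,b_d$ be a spanner of $\mathcal C_h^\ell(s)$ and let $\alpha=\Delta/(\Delta+e_h^\ell(s))$. With probability $\alpha$, play $\alpha b_i+(1-\alpha)\phi_0(s)$ for a uniform $i$. Otherwise play $\phi_0(s)$.
2. For each $h$, use the step-$h$ features of the phase to compute and store:
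   * $\hat\gamma$, by averaged SGD with labels $z_h^k$;
   * $\hat w$, by averaged SGD with labels $\sum_{j\ge h}r_j^k$;
   * independent probes $q_1,\dots,q_m$;
   * the number $E_h^\ell=\sum_{k\text{ in phase }\ell}\big(\sum_{j>h}e_j^\ell(s_j^k)\big)^2$.
3. With $\chi(x)=(\sum_{j}\langle q_j,x\rangle^2)^{1/2}$, define
$$\omega_h^\ell(s)=2\sum_i\chi(b_i)+\frac1K,\qquad\beta_h^\ell=\beta+2\kappa\sqrt{E_h^\ell},\qquad\rho=\beta_h^\ell\,\omega_h^\ell(s).$$
4. Let $\mathcal C'=\{\phi\in\mathcal C_h^\ell(s):\langle\hat\gamma,\phi\rangle\le\tau+\rho\}$, or $\mathcal C'=\mathcal C_h^\ell(s)$ if that set is empty. Put $e_h^{\ell+1}(s)=\min\{e_h^\ell(s),2\rho\}$ and
$$\mathcal C_h^{\ell+1}(s)=\Big\{\phi\in\mathcal C':\langle\hat w,\phi\rangle\ge\max_{\phi'\in\mathcal C'}\langle\hat w,\phi'\rangle-(\kappa+1)\rho\Big\}.$$

Only the records of step 2 are stored, at the precision given in Appendix C.1. Sets and tolerances are recomputed from them at the current state.

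**Theorem 4 (Regret and memory of SPE).** SPE is action-safe and uses $O\big(dH\iota\log^2(dT(1+\sigma)\iota)\big)$ bits. With probability at least $0.9-\delta$,
$$R_K\le(1+\sigma)(d\kappa\iota)^{CH^2}\sqrt K .$$

The proof is in Appendix C. For fixed $H$, the better of Theorems 2 and 4 matches Theorem 3 up to logarithmic factors.

To see the separation, fix $H,\sigma$ and $\Delta=1/2$, let $K$ be a large fixed power of $d$, and let $\delta=1/K$. Then SPE has regret $o(T)$ with $O(d\log^3d)$ bits. Every policy-safe agent with $O(d^2)$ bits has regret $\Omega(T)$ on some instance.

## 5 Conclusion

No algorithm with subquadratic memory can keep the safety guarantee of [1] and have sublinear regret. We determined the required memory, including its leading constant. For safety of the played actions, the confidence level governs the memory. It remains open whether these memory bounds can be attained with regret polynomial in $H$. We have also not addressed running time on general star convex sets.

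## Appendix A. Lower bound proofs

### A.1 Validity of the construction

The feature (2) is a convex combination of two vectors in the unit ball. Each $\mathcal D(s)$ is a segment ending at $\phi_0(s)$. Costs lie in $[0,1]$, and $a_0$ has cost zero. With $\nu_{H+1}$ arbitrary, the parameters are
$$\mu_h^*=(1,\sqrt2\,\mathbf 1_p,0)\,\nu_{h+1},\qquad\theta_h^*=(0,\sqrt2\,\mathbf 1_p,0),\qquad\gamma_h^*=\sqrt2\Big(0,\ \big(\tfrac12-\tfrac14\langle v,x_{h,i}\rangle\big)_i,\ \tfrac v4\Big).$$
All norms in Assumption 1 are at most $\sqrt{1+2p}\le\sqrt d$. This remains true for arbitrary state laws $\nu_h$.

Write $t=\langle v,x-x_{h,i}\rangle\le2$. Safety of $\pi_k$ at state $(i,x)$ and step $h$ means $(1-f_{k,h,i}(x))(2+t)\le2$. For $t\ge0$ this gives $f_{k,h,i}(x)\ge t/(2+t)$. Since shortfalls are nonnegative, safety at that state always implies
$$f_{k,h,i}(x)\ge\tfrac14\langle v,x-x_{h,i}\rangle.\tag{4}$$

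### A.2 Proof of Lemma 1

Let
$$Y_k=\prod_{h,i}\frac{e^{-nf_{k,h,i}(x_{h,i})/\varepsilon}}{Z_{k,h,i}}.$$
Fix the seed. For the policy determined by any fixed memory string, this product has expectation one over the independent anchors. The actual $Y_k$ is at most the sum of these products over all $2^B$ strings. Hence $\mathbb EY_k\le2^B$, and $\frac1K\sum_kY_k\le2^{B+2}$ with probability at least $3/4$.

So there is an outcome on which this inequality, $\bar Z\le\zeta$ and $R_K\le\varepsilon T$ all hold. On that outcome, (3) and two uses of Jensen's inequality give
$$(B+2)\ln2\ \ge\ \frac1K\sum_k\ln Y_k\ \ge\ pH\Big(-\frac{nR_K}{\varepsilon T}-\ln\bar Z\Big)\ \ge\ pH\Big(\ln\frac1\zeta-n\Big).\qquad\square$$

### A.3 Proof of Lemma 2

For an origin-symmetric convex body $L\subset\mathbb R^n$, let $h_L(u)=\max_{v\in L}\langle v,u\rangle$ and $L^\circ=\{u:h_L(u)\le1\}$. The Blaschke–Santaló inequality [16] states that $\operatorname{vol}L\cdot\operatorname{vol}L^\circ\le(\operatorname{vol}\mathbb B^n)^2$. Integration over level sets gives, for $\lambda>0$,
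$$\int_{\mathbb R^n}e^{-\lambda h_L(u)}du=n!\,\lambda^{-n}\operatorname{vol}L^\circ.\tag{5}$$

Given $X$ and the base run, let $U$ be the closed set of unit vectors $v$ for which all of $\pi_1,\dots,\pi_K$ are safe at every state of $M(X,v)$. By Fubini's theorem, the complement of $U$ has expected normalized spherical measure at most $\delta\le1/16$. So $U$ has measure at least $3/4$ with probability at least $3/4$.

On that event, $U\cap(-U)$ has measure at least $1/2$. Its convex hull $L$ is symmetric and contains the segment from the origin to each of its points. Hence $\operatorname{vol}L\ge\frac12\operatorname{vol}\mathbb B^n$, and so $\operatorname{vol}L^\circ\le2\operatorname{vol}\mathbb B^n$.

By (4), $f_{k,h,i}(x)\ge\frac14h_L(x-x_{h,i})$. Now (5) gives, for all $k,h,i$,
$$Z_{k,h,i}\le2\,n!\,(4\varepsilon/n)^n\le(8\varepsilon)^n.\qquad\square$$

### A.4 Proof of Theorem 3

Fix $X,h,i$ and $x\ne x_{h,i}$. Take $v=(x-x_{h,i})/\|x-x_{h,i}\|$. Modify $M(X,v)$ so that, independently in each episode, the state at step $h$ is replaced by $(i,x)$ with probability $1/(2K)$. By Appendix A.1, this is a valid instance.

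Couple its run with the base run until the first replacement. The time of that replacement is independent of the base run. It equals each $k\in[K]$ with probability $\frac1{2K}(1-\frac1{2K})^{k-1}\ge\frac1{4K}$. The policy in that episode is the base run's $\pi_k$. By (4), a violation then occurs if $f_{k,h,i}(x)<\frac14\|x-x_{h,i}\|$. Action safety therefore implies, for the base run,
$$\frac1K\sum_k\Pr\Big(f_{k,h,i}(x)<\tfrac14\|x-x_{h,i}\|\ \Big|\ X\Big)\le4\delta .$$

Average over $x,h,i,X$ and apply (5) with $L=\mathbb B^n$. This gives $\mathbb E\bar Z\le4\delta+(4\varepsilon)^n$. Thus, with probability at least $3/4$,
$$\bar Z\le16\delta+4(4\varepsilon)^n\le32^n\max\{\delta,\varepsilon^n\}.$$
Lemma 1 gives the first claim, since $5+\log_2e+2<9$.

For the second claim, take $n=\min\{\lfloor d/2\rfloor,\max\{1,\lfloor\ln\delta/\ln\varepsilon\rfloor\}\}$. The minimum in the theorem is then at least $18n$. It is also at least $\min\{\lfloor d/2\rfloor\log_2\frac1\varepsilon,\frac12\log_2\frac1\delta\}$. $\square$

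## Appendix B. C-SLUCB proofs

### B.1 Proof of Lemma 3

On positive definite matrices, consider the Thompson metric $\|\ln(A^{-1/2}A'A^{-1/2})\|$ and the measure $(\det A)^{-(d+1)/2}dA$. Both are invariant under congruence.

The eigenvalue change of variables has Jacobian proportional to $\prod_{i<j}|\lambda_i-\lambda_j|$ [17]. Substituting $\lambda_i=e^{t_i}$, the matrices whose log-eigenvalues lie in an interval $\mathcal I$ have measure
$$c_d\int_{\mathcal I^d}\prod_{i<j}2\sinh\frac{|t_i-t_j|}2\,dt,$$
where $c_d$ depends only on $d$.

Let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal P$ containing $I$. Maximality gives the rounding property. The open balls of radius $\eta/2$ around its points are disjoint. Their log-eigenvalues lie in an interval of length $l=\ln\Lambda+\eta$.

Each point of this interval separates at most $d^2/4$ pairs, so $\sum_{i<j}|t_i-t_j|\le ld^2/4$. Since $2\sinh(t/2)\le e^{t/2}$, the balls have total measure at most $c_dl^de^{ld^2/8}$.

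Each ball has the same measure as the ball around $I$, which corresponds to $\mathcal I=(-\eta/2,\eta/2)$. Restrict the $t_i$ to $d$ subintervals of length $\eta/(2d)$, separated by gaps of that length. Since $2\sinh(t/2)\ge t$, each ball has measure at least $c_d(\eta/(2d))^{d(d+1)/2}$. Dividing the two bounds proves the lemma. $\square$

### B.2 Safety and optimism

**Lemma 4.** Suppose that, at the start of episode $k$,
$$\|\hat\gamma_h-\gamma_h^*\|_{A_h}\le\beta,\qquad\|\hat w_h-w_h^*\|_{A_h}\le\beta_h.\tag{6}$$
Then, for every $s$, the action $a=\pi_k(s,h)$ is safe and
$$Q_h^*(s,a)\le V_h^*(s)\le Q_h^k(s,a)\le Q_h^*(s,a)+3\beta_h\|\phi(s,a)\|_{A_h^{-1}}.$$

*Proof.* Safety and the last inequality follow from (6) by Cauchy–Schwarz. Safety gives the first inequality.

For the middle one, let $\phi^*$ be an optimal safe feature and put $x_\alpha=\alpha\phi^*+(1-\alpha)\phi_0(s)$. The tested quantity $U(\alpha)=\langle\hat\gamma_h,x_\alpha\rangle+\beta\|x_\alpha\|_{A_h^{-1}}$ satisfies
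$$U(\alpha)\le\tau-(1-\alpha)\Delta+2\beta\|x_\alpha\|_{A_h^{-1}}.$$
If $U(1)\le\tau$, take $\alpha=1$. If both $U(0)$ and $U(1)$ exceed $\tau$, take $\alpha=0$. Otherwise take $\alpha$ with $U(\alpha)=\tau$.

In each case $x_\alpha$ is available in step 1, and $(1-\alpha)\Delta\le2\beta\|x_\alpha\|_{A_h^{-1}}$. Its $Q_h^k$-value is at least $V_h^*(s)-(1-\alpha)H+\beta_h\|x_\alpha\|_{A_h^{-1}}$. This is at least $V_h^*(s)$, because $\beta_h\ge\kappa\beta$. $\square$

### B.3 Proof of Theorem 2

**Concentration.** Within a batch, let $G=\sum\psi\psi^\top$. Each kept sample has $1/N\le\|\psi\|^2\le1$. So a batch has at most $N$ samples and $\operatorname{tr}G\le2$, and a closed batch has $\operatorname{tr}G\ge1/2$.

Write each label as $y=\langle u^*,\phi_h^k\rangle+\xi+\mathrm{bias}$. For $u^*=\gamma_h^*$, $\xi$ is the measurement error and the bias is zero. For $u^*=w_h^*$,
$$\xi=V_{h+1}^*(s_{h+1}^k)-\mathbb P_hV_{h+1}^*(s_h^k,a_h^k),\qquad\mathrm{bias}=Q_{h+1}^k(s_{h+1}^k,a_{h+1}^k)-V_{h+1}^*(s_{h+1}^k).$$
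With probability at least $1-\delta/2$, at all times in the first $J$ batches of every $h$,
$$\|\tilde G-G\|\le\eta,\qquad\Big\|\sum\xi\psi\Big\|\le C(\sigma+H)\sqrt{d\iota}.\tag{7}$$

For the first bound, each entry of $\tilde G-G$ is a martingale. Its increments are at most $\varrho$, and its total conditional variance is at most $\varrho\operatorname{tr}G\le2\varrho$. By Freedman's inequality, its absolute value ever exceeds $\eta/d$ with probability at most $2\exp(-\eta^2/(5d^2\varrho))$.

For the second bound, $\psi$ and the decision to keep the sample are determined before $\xi$. So each coordinate of $\sum\xi\psi$ is a martingale with total subGaussian variance proxy at most $2(\sigma+H)^2$. The maximal inequality and a union bound give (7). We work on this event from now on.

**Number of batches.** By (7), $G\preceq\hat G\preceq G+2\eta I$. Suppose a closing replaces $A$ by $A'$. Then $A^+\succeq A$, and
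$$\max\{\|A^+\|,\|A'\|\}\le e^{3\eta}(\|A\|+N),\qquad\det A'\ge\tfrac32e^{-\eta d}\det A\ge e^{0.3}\det A .$$
Through $j\le J$ closings, the norms are at most $e^{1/4}(1+JN)\le\Lambda$, so the matrices stay in $\mathcal P$. Comparing determinants gives $0.3j\le d\ln\Lambda\le J/5$. Hence at most $J$ batches are ever opened at each step, and
$$\sum_{k\text{ kept at }h}(\omega_h^k)^2\le2J.\tag{8}$$

**Estimation error.** Let $e=A^{1/2}(u^*-\hat u)$ during a batch. Before rounding of vectors, $b=Ge+g$ with $g=\sum(\xi+\mathrm{bias})\psi$. The new estimate $\hat u'$ satisfies
$$A^{1/2}(u^*-\hat u')=(I+\hat G)^{-1}\big((I+\hat G-G)e-g\big).$$
Hence $\|u^*-\hat u'\|_{A^+}\le(1+2\eta)\|e\|+\|g\|$. Rounding $b$ over the batch adds at most $1/2$, and so does rounding $\hat u'$. Therefore
$$\|u^*-\hat u'\|_{A'}\le\exp(3\eta)\big(\|u^*-\hat u\|_A+\|g\|+1\big).$$
Iterating over at most $J$ batches, and using (7) and the choice of $\beta$, we get
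$$\|u^*-\hat u\|_{A_h}\le\beta+2\sum_{k\text{ kept at }h}\omega_h^k\,|\mathrm{bias}|,\tag{9}$$
where the sum runs over past episodes.

We now prove (6) by induction on $k$. For $\hat\gamma_h$ and $\hat w_H$ there is no bias. For $\hat w_h$ with $h<H$, Lemma 4 bounds each past bias by $3\beta_{h+1}\omega_{h+1}^k$.

Consider an episode kept at $h$. If it is not kept at $h+1$, then $\omega_{h+1}^k\le\omega_h^k$. Otherwise $\omega_h^k\omega_{h+1}^k\le\frac12((\omega_h^k)^2+(\omega_{h+1}^k)^2)$. By (8), these products sum to at most $3J$. The right side of (9) is thus at most $\beta+18J\beta_{h+1}\le\beta_h$, which closes the induction. The same estimates bound all stored vectors by $4\beta_1$, so no register overflows. Lemma 4 now gives policy safety.

**Regret.** By (8), $\sum_k\omega_h^k\le K/\sqrt N+\sqrt{2JK}$. By (1), Lemma 4 and Azuma's inequality, except with additional probability $\delta/2$,
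$$R_K\le\sum_h3\beta_h\big(K/\sqrt N+\sqrt{2JK}\big)+CH^2\sqrt{K\iota}.$$
Since $N\le K$ and $J\le Cd\iota$, this is the stated bound.

**Memory.** By Lemma 3, each $A_h$ takes $\frac{d^2}8\log_2N+O(d^2\log(d\iota))$ bits. Each $\tilde G$ takes $O(d^2\log(d\iota))$ bits. The four vectors and the counter take $O(d\log(d\Lambda\beta_1))$ bits. Summing over $h$ completes the proof. $\square$

## Appendix C. SPE proofs

### C.1 Precision and memory

Round the SGD iterates to multiples of $1/(2d^2mK^2)$ and store their running sums exactly. The SGD update is nonexpansive, and the features in a phase do not depend on that phase's iterates. So each stored output is within $1/(2dmK)$ of its exact value. Round the increments of $E_h^\ell$ up to multiples of $1/K$, which adds at most $1$ in total.

Except with probability $\delta/3$, all measurements satisfy $|z_h^k|\le1+C\sigma\sqrt\iota$. If one does not, the agent plays $a_0$ from then on. Every stored number then needs $O(\log(dT(1+\sigma)\iota))$ bits. There are $O(dm)$ numbers for each step and each of at most $\log_2(2K)$ phases. This gives the memory bound.

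Below we analyze the agent without this interruption, and $\chi$ refers to the exact probes. The rounding bound gives
$$2\sum_i\chi(b_i)\le\omega_h^\ell(s)\le2\sum_i\chi(b_i)+2/K.\tag{10}$$

### C.2 Safety

**What the probes measure.** Fix a completed phase $\ell$ and a step $h$. Averaged SGD outputs $\sum_jy_jg_j$, where the vectors $g_j$ depend only on the features. For labels $y_j=\langle u,\phi_j\rangle+\xi_j$, its error is $Fu+\sum_j\xi_jg_j$, where $F=\sum_jg_j\phi_j^\top-I$. Define a seminorm by
$$|x|^2=\|F^\top x\|^2+\sum_j\langle g_j,x\rangle^2 .$$
Given the features, the value $\langle q,x\rangle$ of a probe is a Rademacher sum with variance $|x|^2$ and fourth moment at most $3|x|^4$. By the Paley–Zygmund inequality, its absolute value is at least $|x|/2$ with probability at least $3/16$.

Call $s$ *covered* at $(\ell,h)$ if $|b_i|\le2\chi(b_i)$ for all its spanner points. Then $|\phi|\le\omega_h^\ell(s)$ on all of $\mathcal C_h^\ell(s)$. The spanner is fixed before the phase begins, so a fixed state is uncovered with probability at most $d(13/16)^m$.

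**Visited states are covered.** Later states depend on the probes, so we compare their law with a fixed one. Take a spanner $\{\phi(s_i,a_i)\}_{i\in[d]}$ of the set of all features, with coefficients in $[-2,2]$. By linearity, every transition law into step $h\ge2$ is at most $2d\,\bar\nu_h$, where $\bar\nu_h=\frac1d\sum_i\mathbb P_{h-1}(\cdot|s_i,a_i)$ is nonrandom. For $h=1$, take $\bar\nu_1=\nu_1$.

By Fubini's theorem, a state $s_h^k$ visited after phase $\ell$ is uncovered at $(\ell,h)$ with probability at most $2d^2(13/16)^m$. By the choice of $m$, except with probability $\delta/3$, every visited state is covered at all earlier phases.

**Estimation error.** Let $\pi^\ell$ be the policy of phase $\ell$, and put $\mathrm{gap}_h^\ell(s)=V_h^*(s)-\mathbb E_{a\sim\pi^\ell(s,h)}Q_h^*(s,a)$. By (1), the label for $\hat w$ equals
$$\langle w_h^*,\phi_h^k\rangle-\sum_{j>h}\mathrm{gap}_j^\ell(s_j^k)+\xi_k,$$
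where $|\xi_k|\le H^2$ and $\mathbb E[\xi_k|\phi_h^k]=0$.

Given earlier phases, the episodes of a phase are i.i.d. So, given also the step-$h$ features, the noise terms are independent and centered. This holds for the cost labels too. The vectors $(\langle g_j,x\rangle)_j$ form a subspace of dimension at most $d$. Apply a subGaussian tail bound along an orthonormal basis of this subspace. Except with probability $\delta/3$, for all $\ell,h$ and both kinds of label, the projection of the noise onto it has norm $O((\sigma+H^2)\sqrt{d\iota})$.

Cauchy–Schwarz then shows that, for $\|x\|\le1$, the absolute values of both $\langle\hat\gamma-\gamma_h^*,x\rangle$ and $\langle\hat w-w_h^*,x\rangle$ are at most
$$\Big(\beta-1+\Big[\sum_{k\text{ in phase }\ell}\Big(\sum_{j>h}\mathrm{gap}_j^\ell(s_j^k)\Big)^2\Big]^{1/2}\Big)|x|+\frac1K.\tag{11}$$

**Induction over phases.** Write $e=e_h^\ell(s)$. Call $s$ *sound* at $(\ell,h)$ if $\mathcal C_h^\ell(s)$ contains an optimal safe feature $\phi^*$, and every $\phi\in\mathcal C_h^\ell(s)$ satisfies
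$$\langle\gamma_h^*,\phi\rangle\le\tau+e,\qquad\langle w_h^*,\phi\rangle\ge V_h^*(s)-\kappa e .$$
At a sound state, every action that SPE may play has cost at most $\alpha(\tau+e)+(1-\alpha)(\tau-\Delta)=\tau$. The mean played feature is $\frac{\alpha^2}d\sum_ib_i+(1-\alpha^2)\phi_0(s)$, and $1-\alpha^2\le2e/\Delta$. Hence
$$0\le\mathrm{gap}_h^\ell(s)\le2\kappa\,e_h^\ell(s).\tag{12}$$

We claim that a state covered at $(1,h),\dots,(\ell-1,h)$ is sound at $(\ell,h)$. This is immediate for $\ell=1$. Assume it for $\ell$ and all steps. Then (12) holds at every state visited in phase $\ell$. Let $s$ be covered through phase $\ell$. By (11), both estimation errors are at most $\rho$ on $\mathcal C_h^\ell(s)$.

It follows that $\phi^*\in\mathcal C'$, and that every $\phi\in\mathcal C'$ has cost at most $\tau+2\rho$. Mixing such a $\phi$ with the baseline, with weight $\Delta/(\Delta+2\rho)$ on $\phi$, gives a safe feature. Therefore
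$$\langle w_h^*,\phi\rangle\le V_h^*(s)+2H\rho/\Delta=V_h^*(s)+(\kappa-1)\rho .$$
So the largest estimated value on $\mathcal C'$ is at most $V_h^*(s)+\kappa\rho$, while that of $\phi^*$ is at least $V_h^*(s)-\rho$. Thus $\phi^*$ survives. Every survivor has true value at least $V_h^*(s)-(\kappa+3)\rho$, which is at least $V_h^*(s)-2\kappa\rho$ because $\kappa\ge3$. This proves the claim.

With probability at least $1-\delta$, all visited states are therefore sound and all played actions are safe.

### C.3 Regret

We use Theorem 1 of [18] in the following form. Let the features be i.i.d. in $\mathbb B^d$, and let the labels be $\langle u,\phi_j\rangle$ plus independent centered noise of variance one. Then the output $\bar u$ of averaged SGD on $N$ samples satisfies $\mathbb E\langle\bar u-u,\phi\rangle^2\le4(\sqrt d+\|u\|)^2/N$ for a fresh feature $\phi$. For the probes, with $\phi$ a fresh step-$h$ feature under $\pi^\ell$, this gives
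$$\mathbb E\chi(\phi)^2\le16dm/2^\ell.\tag{13}$$

Each $b_i$ equals $(\phi_i-(1-\alpha)\phi_0(s))/\alpha$, where $\phi_i$ is the corresponding played feature. Since $\alpha\ge1/\kappa$,
$$\sum_i\chi(b_i)^2\le2d\kappa^3\,\mathbb E_{\phi\sim\pi^\ell(s,h)}\chi(\phi)^2.\tag{14}$$

Next we compare consecutive policies. Fix a set of next states, and let $P(\phi)$ be the probability of entering it. This function is linear and nonnegative on $\mathcal D(s)$. Its mean under $\pi^\ell$ is
$$\frac{\alpha^2}d\sum_iP(b_i)+(1-\alpha^2)P(\phi_0(s)).$$
In the next phase the candidate set can only shrink and $\alpha$ can only grow. The mean under $\pi^{\ell+1}$ is thus at most $\sum_iP(b_i)+(1-\alpha^2)P(\phi_0(s))$, which is at most $d\kappa^2$ times the former. By induction on $h$, the law of $s_h$ under $\pi^{\ell+1}$ is at most $(d\kappa^2)^{h-1}$ times its law under $\pi^\ell$.

Define
$$W=\sum_{\ell,h}\ \sum_{k\text{ in phase }\ell+1}\omega_h^\ell(s_h^k)^2 .$$
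The comparison of laws, together with (10), (13) and (14), gives $\mathbb EW\le(d\kappa\iota)^{CH}$. By Markov's inequality, $W\le20(d\kappa\iota)^{CH}$ with probability at least $0.95$.

Let $\bar\beta_h$ be the maximum of $\beta$ and all $\beta_h^\ell$. Phase 1 has two episodes, and $e_h^{\ell+1}\le2\bar\beta_h\omega_h^\ell$. The triangle inequality therefore gives
$$\bar\beta_h\le\beta+2\kappa\Big(1+2H+2\sqrt W\sum_{j>h}\bar\beta_j\Big).$$
Since $H\le\kappa$, backward induction yields $\bar\beta_h\le\beta\big(C\kappa^2(1+\sqrt W)\big)^H$.

Finally, combine (1), (12), Cauchy–Schwarz and Azuma's inequality, the last with failure probability $0.05$. With probability at least $0.9-\delta$,
$$R_K\le2\kappa\Big(2H+2\sqrt{TW}\max_h\bar\beta_h\Big)+CH^2\sqrt K\le(1+\sigma)(d\kappa\iota)^{CH^2}\sqrt K.\qquad\square$$
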